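# Runtime Analysis of Co-evolutionary Algorithms on Hillis's Sorting Game: Near-Linear Sorting Networks from Binary Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-based maximin optimisation, a design must pass every test, and each encounter reveals only who won. The founding example is the co-evolution of sorting networks with their inputs (Hillis 1990). Runtime analyses of co-evolutionary algorithms (CoEAs) have so far replaced this game with the one-dimensional model DIAGONAL.

This paper analyses the sorting game itself. We give a simple CoEA that sees only pass/fail outcomes, proposes uniformly random changes to networks, and uses polynomially many evaluations. With high probability, one design–test pair evolves a network of $O(n\log^2 n)$ comparators that sorts almost all inputs, and the concatenation of $\Theta(\log n)$ independently evolved networks sorts all inputs. The result is an exact maximin optimum with $O(n\log^3 n)$ comparators. The last step rests on a general theorem that turns average-case sorting networks into worst-case ones. In contrast, on networks of this size, randomly initialised RLS-PD, (1+1)-CoEA and PDCoEA need $\exp(\Omega(n/\log^3 n))$ evaluations before any design passes a test.

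## Introduction

Many design problems ask for an object that withstands every member of an exponentially large set of tests. When a test returns only success or failure, the problem is a binary zero-sum game. The worst-case payoff is then the same for all imperfect designs and gives a search heuristic no direction.

Co-evolutionary algorithms (CoEAs) respond by letting the tests change along with the designs. Hillis (1990) evolved comparator networks against binary inputs in this way and obtained a 16-input sorting network with 61 comparators, one more than the best known. Sorting networks remain a benchmark for evolutionary search (Juillé 1995; Valsalam and Miikkulainen 2013).

Runtime analysis asks how such methods scale. To our knowledge, no runtime bound is known for any CoEA on Hillis's problem. Good networks are known, so the question is what blind variation and binary selection can achieve. Can they produce a correct network of nearly optimal size in polynomial time?

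**Related Work:** Lehre (2022) introduced the pairwise dominance algorithm PDCoEA and analysed it on a bilinear game. Lehre and Lin (2024) proposed DIAGONAL as a model of Hillis's problem. In that game, a bit string passes a test if it has at least as many ones. Lehre and Lin (2025) proved that two single-pair algorithms, RLS-PD and (1+1)-CoEA, fail on DIAGONAL. They also gave a polynomial bound for PDCoEA, conditional on a prescribed initialisation and an assumption about the populations. Benford and Lehre (2024) analysed a CoEA on impartial combinatorial games. Scharnow, Tinnefeld, and Wegener (2004) studied evolutionary sorting of a single sequence under graded fitness.

Every sorting network has $\Omega(n\log n)$ comparators. Batcher (1968) achieved $O(n\log^2 n)$, and Ajtai, Komlós, and Szemerédi (1983) achieved $O(n\log n)$. Leighton and Plaxton (1998) constructed small networks that sort most inputs. Olesker-Taylor (2025) showed that a given input is sorted with high probability by $O(n\log^2 n)$ random comparators if the pair $\{a,b\}$ has probability proportional to $1/|a-b|$. Uniformly random comparators can require order $n^2\log n$. All of the small constructions use the order of the wires explicitly, which our variation operators do not.

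**Our Contributions:** We present the Red Queen CoEA (RQ-CoEA) and prove that, with high probability, it finds a sorting network with $O(n\log^3 n)$ comparators in polynomial expected time (Theorem 4). No assumption is made about the run. The proof has two main parts:

- A drift argument shows that each accepted comparator removes, in expectation, an $\Omega(1/(n\log n))$ fraction of the remaining disorder. This holds for every current network (Lemma 4).
- An amplification theorem shows that $O(\log n)$ networks that sort almost all inputs, joined by random permutations, sort every input (Theorem 1).

We also prove that the classical pairwise dominance algorithms remain disengaged for a superpolynomial time on this game (Theorem 2).

## Preliminaries & Problem

**Notations:** Throughout, $n\ge16$ and $[n]:=\{1,\dots,n\}$. We write $\mathrm E_t$ for expectation conditional on the first $t$ generations. The *weight* of $z\in\{0,1\}^n$ is $|z|_1=\sum_i z_i$. Strings are ordered coordinatewise, and permutations act on their coordinates. The sorted string of weight $k$ is $u_k:=0^{n-k}1^k$. We set $u_k:=u_0$ for $k<0$ and $u_k:=u_n$ for $k>n$. Let
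$$m(z,z'):=|\{i : z_i=1,\ z'_i=0\}|.$$
Then $m(z,z'')\le m(z,z')+m(z',z'')$. The distribution $\mu$ draws a weight uniformly from $\{0,\dots,n\}$ and then a uniform string of that weight.

**Comparator Networks:** For distinct $a,b\in[n]$, the comparator $[a,b]$ puts the smaller of its two values on wire $a$ and the larger on wire $b$. It is *standard* if $a<b$. A *circuit* $C$ is a list of comparators, and $C[a,b]$ denotes $C$ with $[a,b]$ appended.

A *design* $x=(C,\omega)$ is a circuit followed by a permutation $\omega$ of the outputs, so $x(y)=\omega C(y)$. Its *size* is the number $|C|$ of comparators. A permutation can be moved past a comparator by renaming wires. Hence a concatenation of designs is a design, and sizes add. Products of maps are read from right to left.

**Definition 1** (SORT Game)**.** Let $\mathcal X$ be the set of designs and $\mathcal Y=\{0,1\}^n$. The payoff is
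$$g(x,y):=\begin{cases}1 & x(y)=u_{|y|_1}\\ -1&\text{otherwise.}\end{cases}$$
We say that $x$ *passes* $y$ if $g(x,y)=1$. The *error* of $x$ is $\mathrm{err}(x):=\Pr_{y\sim\mu}(g(x,y)=-1)$.

A pair $(x,y)$ is a Nash equilibrium (NE) exactly when $x$ passes every test. We then call $x$ a *sorting network*. Such a design sorts all real inputs, and it can be rewritten with the same number of standard comparators and no output permutation (Knuth 1998, Section 5.3.4).

**Remark.** In DIAGONAL, one number describes a design and one test certifies optimality. SORT has no hardest test. For every unsorted binary string, some network fails on that string alone (Chung and Ravikumar 1990). Correctness therefore cannot be deduced from polynomially many passed tests. It must follow from the way the network was produced.

### Characteristic Lemma of Comparators

The following elementary facts are used throughout. All proofs are in the appendix.

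**Lemma 1.**

1. Applying $[a,b]$ to both $z$ and $z'$ lowers each of $m(z,z')$ and $m(z',z)$ by one if $z_a=z'_b\ne z_b=z'_a$. Otherwise it changes neither.
2. Every design preserves weight, is monotone, and satisfies $m(x(z),x(z'))\le m(z,z')$.
3. Suppose that $x$ passes $y$ and fails $y'$, where $y$ and $y'$ differ in one bit. Then exactly one transposition of the outputs makes $x$ pass $y'$.

Part 3 says that a test which gets ahead by one mutation can always be caught by one mutation.

### An Amplification Theorem

Our tool for passing from most tests to all tests assumes nothing about the structure of the designs.

**Theorem 1.** *Let $\lambda=2^{14}\lceil\log_2 n\rceil$, let $x_1,\dots,x_\lambda$ be any designs, and let $\rho_1,\dots,\rho_\lambda$ be independent uniform permutations. Then $x_\lambda\rho_\lambda\cdots x_1\rho_1$ is a sorting network with probability at least*
$$1-n^{-10}-2n^3\sum_{i=1}^{\lambda}\mathrm{err}(x_i).$$

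Shuffling might seem to destroy the work of earlier stages. However, a nearly sorted string remains close to the sorted string when both are shuffled, and the next stage is likely to bring them closer. The proof makes this likely enough for a union bound over all remaining strings. It uses an invariant in the style of Ajtai, Komlós, and Szemerédi (1983) and Paterson (1990), together with an inequality of Talagrand (1995).

## Lower Bounds for RLS-PD, (1+1)-CoEA and PDCoEA on SORT

We first consider the direct translation of the algorithms studied on DIAGONAL.

**Definition 2.** A *classical CoEA of length $S$* represents a design as a list of $S$ standard comparators, with no output permutation. Initial designs and tests are independent and uniform. Mutation resamples comparators uniformly, or flips test bits, at positions chosen independently of their contents. The choice of individuals to copy, mutate and evaluate depends only on earlier payoffs and on independent random bits.

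This covers RLS-PD, (1+1)-CoEA and PDCoEA for all mutation rates and population sizes. It also covers mutation-based algorithms that evaluate designs on fresh uniform tests.

**Theorem 2.** *For a classical CoEA of length $S\ge n$, the probability that any of the first $t$ evaluations returns $1$ is at most $3t\exp(-\lfloor n^2/(24S)\rfloor)$.*

Theorem 2 gives a superpolynomial bound whenever $S=o(n^2/\log n)$. For $S=O(n\log^3n)$ it gives $\exp(\Omega(n/\log^3 n))$. During this time the tests win every game, which is the pathology known as disengagement (Cartlidge and Bullock 2004).

## RQ-CoEA Finds a Small NE of SORT in Polynomial Time

### Red Queen CoEA

Our algorithm stays engaged by changing only the current loser. The test operator `mutate` tosses a fair coin. On heads it flips a uniformly chosen 0-bit, and on tails a uniformly chosen 1-bit. It does nothing if no such bit exists. This is a local form of asymmetric mutation (Jansen and Sudholt 2010). For a number of generations $T\ge2$, we fix
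$$\tau:=2n(n+1)\lceil2\log_2T\rceil .$$

**Algorithm 1:** RACE$(C)$, which updates $\omega$ and $y$

```
Require: (C, ω) passes y.
1: repeat τ times
2:     y := mutate(y)
3:     while g((C, ω), y) = −1 do
4:         ω' := ω followed by a uniformly random transposition
5:         if g((C, ω'), y) = 1 then ω := ω'
```

**Algorithm 2:** Red Queen CoEA

```
Require: Population size λ and number of generations T.
 1: for i ∈ [λ], independently, do
 2:     C := empty circuit;  ω := uniform permutation;  y := 0^n
 3:     for t ∈ [T] do
 4:         RACE(C)
 5:         Sample an ordered pair (a, b) of distinct wires uniformly
 6:         if g((C[a,b], ω), y) > g((C[b,a], ω), y) then
 7:             RACE(C[a,b])
 8:             if g((C, ω), y) = −1 then C := C[a,b]
 9:     RACE(C);  RACE(C)
10:     x_i := (C, ω)
11: return the concatenation of x_1, …, x_λ
```

A race adds no comparators. The design rewires its outputs just to keep up, as in the Red Queen hypothesis (Van Valen 1973). A new comparator must first beat its mirror image (line 6). After another race, it survives only if the design would lose without it (line 8).

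### Technical Lemmas for Drift Analysis

We show in turn that the pair stays engaged, that accepted comparators make progress, and that the output permutation settles correctly.

### Ensuring Engagement

**Lemma 2.** The operator `mutate` preserves $\mu$. Conditional on any history, a race that starts with a design passing its test has the following properties.

1. It ends with a design passing its test, after $O(\tau n^2)$ expected evaluations.
2. Its last test is within total variation distance $T^{-2}$ of $\mu$.
3. Its tests take every weight $0,\dots,n$ with probability at least $1-2T^{-2}$.

For a circuit $C$, let
$$p_{ab}:=\Pr_{y\sim\mu}\big(C(y)_a=1,\ C(y)_b=0\big),\qquad r_{ab}:=p_{ab}\,p_{ba}.$$
Put $M:=n(n-1)$. The *ideal chain* $(C_t)_{t\ge0}$ starts from the empty circuit. In each step it appends $[a,b]$ with probability $r_{ab}/M$, for each ordered pair $(a,b)$, and otherwise stays unchanged.

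**Lemma 3.** Every race in Algorithm 2 starts with a design passing its test. The circuit of each pair after $T$ generations is within total variation distance $2/T$ of $C_T$.

Lemma 3 shows that the races let binary payoffs measure how uncertain the order of two wires is. This works even when the circuit is far from sorting a typical input.

### Ensuring Progress

Let $z,z'$ be the outputs of $C$ on two independent tests from $\mu$. Our potential function is
$$\Phi(C):=\mathrm E\big(m(z,z')\,m(z',z)\big)=\sum_{a\ne b}r_{ab},$$
where the sum is over ordered pairs. Write $\Phi_t:=\Phi(C_t)$ and $D:=8n\ln n$.

**Lemma 4.** The ideal chain satisfies $\mathrm E_t(\Phi_t-\Phi_{t+1})\ge\Phi_t^2/(MD)$.

A comparator is appended with probability $\Phi_t/M$. Lemma 4 therefore gives multiplicative drift $1/D$ per accepted comparator. The logarithm in $D$ comes from the same harmonic weights as in Olesker-Taylor (2025), although here they occur only in the analysis.

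**Lemma 5.** We have $\mathrm E(\Phi_T)\le MD/T$, and $\Pr(|C_T|>S)\le Te^{-S/D}$ for every integer $S\ge0$.

Lemma 5 shows that the size grows only logarithmically with the number of generations.

### Ensuring the Correct Output Order

Let $\omega_C$ arrange the wires in increasing order of $\Pr_{y\sim\mu}(C(y)_a=1)$, with ties broken by index.

**Lemma 6.** Every circuit satisfies $\mathrm{err}((C,\omega_C))\le(n+1)\Phi(C)$. Conditional on the history before line 9, that line ends with $\omega=\omega_C$ except with probability at most $3T^{-2}+(\tau+1)(n+1)\Phi(C)$.

We can now state what a single pair achieves.

**Theorem 3.** *Let $T\ge2$ and $\varepsilon\in(0,1)$. One pair in Algorithm 2 uses $O(n^4T\log T)$ expected evaluations. With probability $1-O\big((\tau+1/\varepsilon)\,n^4\log n/T\big)$, its final design has error at most $\varepsilon$ and size at most $\lceil16\,n\ln n\ln T\rceil$.*

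A design sorts a permutation if it passes all threshold strings of that permutation. So a design of error $\varepsilon$ sorts all but a fraction $(n+1)\varepsilon$ of the permutations. Theorem 3 thus gives any inverse polynomial accuracy in polynomial time, with the same order of size as Batcher's networks. Combining it with Theorem 1 gives our main result.

**Theorem 4.** *Run RQ-CoEA with $\lambda=2^{14}\lceil\log_2n\rceil$ and $T=n^8$. It uses $O(n^{12}\log^2n)$ expected evaluations. With probability $1-O(\log^2n/\sqrt n)$, it returns a sorting network with $O(n\log^3n)$ comparators.*

The returned network is correct on all $2^n$ tests, although only polynomially many were played. Its size is within a factor $O(\log^2n)$ of optimal. By Theorem 2, a uniformly random list of that length almost never passes even one random test.

## Conclusion and Discussion

Hillis's game admits a polynomial runtime analysis. Uniformly random comparators, selected by pass/fail outcomes against a gradually changing test, suffice to build an exact sorting network of near-linear size. Engagement makes the payoffs informative, the preference for the shorter design controls size, and the population removes errors too rare to be observed.

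The result has limits. RQ-CoEA was designed for this analysis and is not Hillis's genetic algorithm. Its selection among tests is minimal: a winning test is kept until it is answered, so payoffs set the pace of the test's walk but not its direction. The final concatenation is a fixed step. Theorem 2 concerns uniformly initialised tests and does not exclude other test distributions. We have not optimised the exponent or the constants, and we make no claim about practical problem sizes.

It remains open whether tests selected for hardness can make a single pair exactly correct at near-linear size, and whether a comparably simple CoEA can reach size $O(n\log n)$.

## Appendix

### Proof of Lemma 1

The comparator replaces the points $(z_a,z'_a)$ and $(z_b,z'_b)$ of $\{0,1\}^2$ by their coordinatewise minimum and maximum. Comparable points are only permuted. The incomparable points $(1,0),(0,1)$ become $(0,0),(1,1)$. This proves part 1. Part 2 follows, since comparators preserve weight and $z\le z'$ is equivalent to $m(z,z')=0$.

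For part 3, both $x(y')$ and $u_{|y'|_1}$ are within Hamming distance one of $x(y)=u_{|y|_1}$. They are distinct and have equal weight, so exactly one transposition takes one to the other. ∎

### Two Tail Bounds

Write $\Pr_p$ and $\mathrm E_p$ for a random subset that contains each element independently with probability $p$. The next lemma is a case of the one-sided inequality of Talagrand (1995). We include its short proof.

**Lemma 7.** Let $\mathcal G$ be a nonempty family of subsets of $[N]$ that is closed under taking subsets, and let $f(A):=\min_{W\in\mathcal G}|A\setminus W|$. For $0<p\le q<1$,
$$\mathrm E_p\big((q/p)^{f(A)}\big)\le1/{\Pr}_q(\mathcal G).$$

*Proof.* We use induction, the case $N=0$ being trivial. Let $\mathcal G_0$ consist of the $W\subseteq[N-1]$ with $W\in\mathcal G$, and $\mathcal G_1$ of those with $W\cup\{N\}\in\mathcal G$. Their $q$-measures are $\gamma>0$ and $\xi\gamma$ for some $\xi\in[0,1]$. Let $f_0,f_1$ be the corresponding functions, with $f_1=\infty$ if $\mathcal G_1$ is empty.

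If $N\notin A$, then $f(A)\le f_0(A)$. If $N\in A$, then $f(A)$ is at most $\min\{1+f_0,f_1\}$ evaluated at $A\setminus\{N\}$. Put $\xi':=\max\{\xi,p/q\}$. By induction, the expectation is at most
$$\frac{1-p+p/\xi'}{\gamma}\le\frac{1+q(1-\xi')}{\gamma}.$$
Also $\Pr_q(\mathcal G)=\gamma(1-q+q\xi)\le\gamma(1-q(1-\xi'))$. The product of the two bounds is at most one. ∎

For a string $s$, let $s^{j,j'}$ be obtained by flipping a uniform set of $j$ of its ones and an independent uniform set of $j'$ of its zeros. Call $s$ *safe* for $x$ if $x$ fails $s^{j,j'}$ with probability at most $1/n$ for every feasible pair with $j=0$, $j'=0$ or $j=j'$. In particular, $x$ passes every safe string.

**Lemma 8.** Let $s$ have weight $l$ and be safe for $x$. Let $J\ge1$ be an integer, let $0\le j\le J$ be feasible, and let $d>0$.

(a) $\Pr\big(m(x(s^{j,j}),u_l)\ge d\big)\le2n^{-1/2}e^{-d^2/(4J)}$.

(b) For every integer $h\ge4J$, $\Pr\big(m(x(s^{0,j}),u_{l+h})\ge d\big)\le2n^{-1/2}(4J/h)^{d/2}$. The same bound holds for $m(u_{l-h},x(s^{j,0}))$.

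*Proof.* Each of these counts is zero when $x$ passes the perturbed string. So each probability is at most $1/n$. We prove a second bound in each case and take the geometric mean.

(a) Let $F:=m(x(s^{j,j}),u_l)$, and reveal the $2j$ flipped positions one at a time. Replacing one position by another of the same kind changes $F$ by at most one, by Lemma 1 and the triangle inequality. For two possible values of the next position, exchanging their roles couples the remaining draws so that the final sets differ by at most one replacement. Each increment of the Doob martingale therefore lies in an interval of length one.

Hoeffding's lemma gives $\mathrm E(e^{\theta(F-\mathrm EF)})\le e^{\theta^2J/4}$ for all real $\theta$. For $\theta>0$, it follows that
$$\Pr(F=0)\Pr(F\ge d)\,e^{\theta d}\le\mathrm E(e^{-\theta F})\,\mathrm E(e^{\theta F})\le e^{\theta^2J/2}.$$
Since $\Pr(F=0)\ge1/2$, the choice $\theta=d/J$ gives $\Pr(F\ge d)\le2e^{-d^2/(2J)}$.

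(b) Let $N:=n-l$. If $h\ge N$, the count is zero, so assume $h<N$. For a set $A$ of zeros of $s$, let $s_A$ be $s$ with $A$ flipped, and put $F(A):=m(x(s_A),u_{l+h})$. Lemma 1 gives
$$F(A)\le F(W)+|A\setminus W|.$$
Hence $F$ is monotone, $\mathcal G:=\{W:F(W)=0\}$ is closed under taking subsets, and $F\le f$ in the notation of Lemma 7.

Take $q:=h/(4N)$ and $p:=J/N\le q$. A $q$-random set has at most $h$ elements with probability at least $3/4$, and it is uniform given its size. Safety gives $\Pr_q(\mathcal G)\ge\frac34(1-\frac1n)\ge\frac12$. By Lemma 7 and Markov's inequality, $\Pr_p(F\ge d)\le2(4J/h)^d$.

A $p$-random set has at least $J$ elements with probability at least $1/2$, because an integer mean of a binomial distribution is a median (Kaas and Buhrman 1980). Conditional on this event, it contains a uniform $j$-set. By monotonicity, a uniform $j$-set has $F\ge d$ with probability at most $4(4J/h)^d$.

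For the last claim, repeat the argument with $N:=l$, sets $A$ of ones, and $F(A):=m(u_{l-h},x(s_A))$. ∎

### Proof of Theorem 1

Call $x_i\rho_i$ the $i$th *stage*.

**Step 1: safety.** Let $\mathcal S$ be the event that $\rho_iu_l$ is safe for $x_i$ for all $i$ and $l$. Fix $i$, and let $\epsilon_k$ be the fraction of strings of weight $k$ that $x_i$ fails. Then $\sum_k\epsilon_k=(n+1)\,\mathrm{err}(x_i)$.

If $s$ is uniform of weight $l$, then $s^{j,j'}$ is uniform of weight $l-j+j'$. By Markov's inequality, $s$ is unsafe with probability at most $n(\sum_k\epsilon_k+\frac n2\epsilon_l)$. Summing over $l$ and $i$ gives
$$\Pr(\overline{\mathcal S})\le n\Big(\frac{3n}2+1\Big)(n+1)\sum_i\mathrm{err}(x_i)\le2n^3\sum_i\mathrm{err}(x_i).$$
On $\mathcal S$, every stage fixes every $u_l$.

**Step 2: an invariant.** Fix a weight $k$. For $v$ of weight $k$ and integers $h\ge0$, put
$$\alpha_h(v):=m(v,u_{k+h}),\qquad\beta_h(v):=m(u_{k-h},v).$$
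These count the misplaced ones and zeros lying more than $h$ positions from the boundary of $u_k$. They are non-increasing in $h$, and $\alpha_0=\beta_0$. On $\mathcal S$, no stage increases them, by Lemma 1.

Below, $w$ and $J$ range over $\{\frac12,1,2,4,\dots\}$. Call $v$ *$w$-tidy* if $\alpha_0(v)\le w$ and
$$\alpha_h(v),\ \beta_h(v)\le J\qquad\text{for all }J\le w,\text{ where }h=16w^2/J.$$
Every string is $w_0$-tidy for $w_0:=2^{\lceil\log_2n\rceil-1}\ge n/2$, and a $\frac12$-tidy string is sorted.

Divide the stages into phases of $L:=2^{14}$ stages, one phase for each $w=w_0,w_0/2,\dots,1$. We will show that, apart from unlikely events, phase $w$ maps every $w$-tidy string to a string satisfying

(i) $\alpha_0\le w/8$;

(ii) $\alpha_{2h},\beta_{2h}\le J/8$ for all $4\le J\le w$, where $h=16w^2/J$.

Such a string is $(w/2)$-tidy. Indeed, the condition for $J'\ge w/8$ follows from (i), and the condition for $J'<w/8$ is (ii) with $J=8J'$.

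**Step 3: counting.** Let $1\le J\le w$ and $h=16w^2/J$. For a $w$-tidy string $v$, let $A$ be the set of positions counted by $\alpha_h(v)$. For each integer $0\le r\le\log_2J$, the strings $u_{k+2^rh}$ and $u_{k+2^{r+1}h}$ differ in at most $2^rh$ positions, and at most $J/2^r$ of these lie in $A$. These positions cover $A$, since $\alpha_{2Jh}(v)\le\frac12$.

A set of at most $a$ elements has at most $(ea/b)^b$ subsets of size at most $b$, for $1\le b\le a$. The number of possible sets $A$ is therefore at most
$$\prod_{r=0}^{\log_2J}\Big(\frac{e4^rh}{J}\Big)^{J/2^r}\le\Big(\frac{4eh}J\Big)^{2J}=\Big(16e\Big(\frac{2w}J\Big)^2\Big)^{2J}\le\Big(\frac{2w}J\Big)^{16J}.\tag{1}$$
The same bound holds for the sets counted by $\beta_h$. Taking $J=w$, a $w$-tidy string is determined by these two sets and at most $32w$ further bits. So there are at most $2^{64w}$ such strings of weight $k$.

**Step 4: property (i).** Condition on the strings $s_i:=\rho_iu_k$, and suppose that each is safe for $x_i$. The permutations remain independent, each is uniform subject to its constraint, and every stage fixes $u_k$.

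Follow a fixed $w$-tidy string through phase $w$. Before stage $i$ it has $\alpha_0=j$ for some $j\le w$. Given the earlier stages, its image under $\rho_i$ is distributed as $s_i^{j,j}$. By Lemma 8(a) with $J=w$ and $d=w/8$, the probability that $\alpha_0\ge w/8$ after each of the $L$ stages is at most
$$\big(2n^{-1/2}e^{-w/256}\big)^L=(4/n)^{L/2}e^{-64w}.$$
Since $\alpha_0$ never increases, a union bound over the $w$-tidy strings shows that the probability that $\mathcal S$ holds and (i) fails is at most $(4/n)^{L/2}$.

**Step 5: property (ii).** Fix $J$ and $h$, and put $l:=k+h$. We may assume $l<n$, as otherwise $\alpha_{2h}=0$. This time condition only on the strings $s_i:=\rho_iu_l$, and suppose that each is safe for $x_i$.

For a set $A$ from Step 3, let $\bar v$ be $u_l$ with the positions of $A$ set to one. Every stage fixes $u_l$, is monotone and preserves weight. Hence each successive image of $\bar v$ consists of $u_l$ and $j:=|A|\le J$ additional ones. Given the earlier stages, applying $\rho_i$ to it yields a string distributed as $s_i^{0,j}$.

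We have $4J/h=(J/(2w))^2\le1$. By Lemma 8(b) with $d=J/8$, the probability that $m(\cdot,u_{k+2h})\ge J/8$ after each of the $L$ stages is at most
$$(4/n)^{L/2}\big(J/(2w)\big)^{LJ/8}.$$
By (1), the probability that this occurs for some $A$ is at most $(4/n)^{L/2}$.

On $\mathcal S$, a count that falls below $J/8$ stays below it. Every $w$-tidy $v$ satisfies $v\le\bar v$ for its own set $A$, so monotonicity transfers the bound to $v$. Thus the probability that $\mathcal S$ holds and the bound on $\alpha_{2h}$ fails is at most $(4/n)^{L/2}$. The bound on $\beta_{2h}$ follows in the same way, using $l:=k-h$ and the last claim of Lemma 8(b).

**Step 6: conclusion.** Over all weights, phases and values of $J$, Steps 4 and 5 involve at most $(n+1)\lceil\log_2n\rceil(1+2\lceil\log_2n\rceil)\le n^3$ events. Each has probability at most $(4/n)^{L/2}\le n^{-L/4}$, so their total probability is at most $n^{-10}$. If $\mathcal S$ holds and none of them occurs, every input is sorted. ∎

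### Proof of Theorem 2

Consider an auxiliary run in which every payoff is reported as $-1$. It agrees with the real run until a design first passes a test. In the auxiliary run, decisions are independent of the genotypes, and mutation preserves uniform distributions. Each evaluated pair therefore consists of a uniform design and an independent uniform test.

Let $r:=\lfloor n^2/(24S)\rfloor\le n/24$, and assume $r\ge1$, since otherwise the claim is trivial. It suffices to show that such a pair has payoff $1$ with probability at most $3e^{-r}$.

Let the test $y$ have weight $k$, and put $N:=\lfloor n/2\rfloor\ge n/3$. If $n-k\ge N$, then $m(y,u_k)$ is at least the number of ones in the first $N$ positions. Otherwise it is at least the number of zeros in the last $N$ positions. By Hoeffding's inequality, both numbers are at least $N/4\ge r$, except with probability $2e^{-N/8}\le2e^{-r}$.

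Standard comparators fix $u_k$. By Lemma 1, if the current string $z$ has $m(z,u_k)=j$, then exactly $j^2$ standard comparators lower this value by one, and the others leave it unchanged. This count also appears in Olesker-Taylor (2025). Starting from a value of at least $r$, reaching zero requires the steps $r\to r-1\to\dots\to0$. A union bound over the positions of these steps in the list gives probability at most
$$\binom Sr\frac{(r!)^2}{\binom n2^r}\le\bigg(\frac{Sr}{\binom n2}\bigg)^r\le e^{-r}.\qquad∎$$

### Proof of Lemma 2

The identity $\binom nk(n-k)=\binom n{k+1}(k+1)$ shows that `mutate` is reversible with respect to $\mu$. By Lemma 1(3), each repair takes $\binom n2$ attempts in expectation, which proves part 1.

The tests form a Markov chain driven by `mutate`. Their weights perform a simple random walk on $\{0,\dots,n\}$ that holds with probability $1/2$ at either end. From weight $k$, the expected time to hit $0$ is $k(2n+1-k)\le n(n+1)$. By Markov's inequality, applied to blocks of $2n(n+1)$ steps, the walk avoids $0$ for $\tau$ steps with probability at most $T^{-2}$. The same holds for $n$, which proves part 3.

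For part 2, run a second chain started from $\mu$, using the same coin tosses. Both weights are bounded above by the weight walk started from $n$ with those tosses. When that walk reaches $0$, both tests equal $0^n$, and we couple them identically from then on. ∎

### Proof of Lemma 3

Every design passes $0^n$. Suppose that $(C,\omega)$ passes $y$ at line 5, and let $z:=C(y)$. An appended comparator preserves the pass exactly when it leaves $z$ unchanged. So the condition in line 6 holds exactly when $z_a=0$ and $z_b=1$, and the next race then starts with a passing design.

After that race, $(C[a,b],\omega)$ passes the new test $y'$. Thus $(C,\omega)$ fails $y'$ exactly when $C(y')_a=1$ and $C(y')_b=0$. Whichever design is kept in line 8 passes $y'$.

If $y$ and $y'$ were independent samples from $\mu$, then $[a,b]$ would be appended with probability $p_{ba}p_{ab}/M$. By Lemma 2(2), the last test of each race can be coupled to a fresh sample from $\mu$, with failure probability at most $T^{-2}$. There are at most $2T$ races in $T$ generations. ∎

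### Proof of Lemma 4

Fix $C=C_t$ and define $\ell_{ab}:=(n+1)(p_{ab}+p_{ba})$.

*A harmonic bound.* Let $\pi$ be a uniform arrangement of the numbers $1,\dots,n$, and let $\sigma:=C(\pi)$. For $k$ uniform in $\{0,\dots,n\}$, the string with bits $\mathbf 1[\pi_i>k]$ has law $\mu$. Comparators commute with thresholding, so its output has bits $\mathbf 1[\sigma_i>k]$. Hence
$$\ell_{ab}=\mathrm E|\sigma_a-\sigma_b|\ge1.\tag{2}$$
Since $\sigma$ is an arrangement of $1,\dots,n$, Jensen's inequality gives
$$\sum_{a\ne b}\frac1{\ell_{ab}}\le\mathrm E\sum_{a\ne b}\frac1{|\sigma_a-\sigma_b|}=2\sum_{d=1}^{n-1}\frac{n-d}d\le2n\ln n.\tag{3}$$

*The gain from one comparator.* Suppose $r_{ab}>0$, and let $z,z'$ be as in the definition of $\Phi$. Let $E_{ab}$ be the event that $(z_a,z_b)=(1,0)$ and $(z'_a,z'_b)=(0,1)$. It has probability $r_{ab}$. Write $m_1:=m(z,z')$ and $m_2:=m(z',z)$.

By Lemma 1(1), appending $[a,b]$ lowers $m_1m_2$ by $m_1+m_2-1$ on $E_{ab}\cup E_{ba}$ and leaves it unchanged elsewhere. On $E_{ab}$ we have $m_1,m_2\ge1$, so
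$$m_1+m_2-1\ge|K|+1,\qquad K:=m_1-m_2=|z|_1-|z'|_1.$$
Exchanging $z$ and $z'$ exchanges the two disjoint events. Therefore
$$\Phi(C)-\Phi(C[a,b])\ge2r_{ab}\,\mathrm E\big(|K|+1\mid E_{ab}\big).$$

Given $E_{ab}$, the strings $z$ and $z'$ remain independent. Their weights were uniform and have been conditioned on events of probabilities $p_{ab}$ and $p_{ba}$. So $K$ takes any single value with conditional probability at most
$$\frac1{(n+1)\max\{p_{ab},p_{ba}\}}\le\frac2{\ell_{ab}}.$$
Let $U$ be independent and uniform on $[-\frac12,\frac12]$. Then $K+U$ has conditional density at most $2/\ell_{ab}$, and hence
$$\mathrm E\big(|K|+1\mid E_{ab}\big)\ge\mathrm E\big(|K+U|\mid E_{ab}\big)\ge\int_0^{\ell_{ab}/4}\Big(1-\frac{4s}{\ell_{ab}}\Big)ds=\frac{\ell_{ab}}8.$$
Thus $\Phi(C)-\Phi(C[a,b])\ge r_{ab}\ell_{ab}/4$.

*Averaging.* By the Cauchy–Schwarz inequality and (3),
$$\mathrm E_t(\Phi_t-\Phi_{t+1})\ge\frac1{4M}\sum_{a\ne b}r_{ab}^2\ell_{ab}\ge\frac{\big(\sum_{a\ne b}r_{ab}\big)^2}{4M\sum_{a\ne b}1/\ell_{ab}}\ge\frac{\Phi_t^2}{MD}.\qquad∎$$

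### Proof of Lemma 5

Let $\varphi_t:=\mathrm E(\Phi_t)$. Lemma 4 and Jensen's inequality give $\varphi_{t+1}\le\varphi_t-\varphi_t^2/(MD)$. While $\varphi_{t+1}>0$, this implies $1/\varphi_{t+1}\ge1/\varphi_t+1/(MD)$. Hence $\varphi_T\le MD/T$.

Conditional on $C_t$ and on a comparator being appended, Lemma 4 shows that $\Phi_{t+1}$ has mean at most $(1-1/D)\Phi_t$. Since $(1-1/D)e^{1/D}\le1$, the process $\Phi_te^{|C_t|/D}$ is a supermartingale. Its initial value is at most $M$. To exceed size $S$, the chain must append a comparator while it has size $S$. Therefore
$$\Pr(|C_T|>S)\le\sum_{t<T}\frac{\mathrm E\big(\Phi_t\mathbf 1[|C_t|=S]\big)}M\le Te^{-S/D}.\qquad∎$$

### Proof of Lemma 6

If $\omega_C$ places $a$ before $b$, then $p_{ab}\le p_{ba}$. By (2), $p_{ba}\ge1/(2(n+1))$, so $p_{ab}\le2(n+1)r_{ab}$. An unsorted output has a one on $a$ and a zero on $b$ for some such pair. Summing over these pairs proves the first claim.

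By Lemma 2(2), the starting test of the last race can be coupled to a sample from $\mu$, except with probability $T^{-2}$. When started from $\mu$, each of the $\tau+1$ tests of that race has law $\mu$. Together with Lemma 2(3), this shows that, except with the stated probability, $(C,\omega_C)$ passes all these tests and they take every weight. Assume that both hold.

Write $\omega=\theta\omega_C$. During this race, $(C,\omega)$ passes a test of weight $k$ exactly when $\theta u_k=u_k$. We claim that once $\theta$ fixes some $u_l$, it continues to do so. A repair at weight $k$ exchanges the two positions at which $\theta u_k$ and $u_k$ differ.

- If $k\le l$, both strings are at most $u_l$, so $u_l$ equals one at both positions.
- If $k\ge l$, both strings are at least $u_l$, so $u_l$ equals zero at both positions.

In either case the repair fixes $u_l$. At the end, $\theta$ fixes every $u_l$ and is therefore the identity. ∎

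### Proof of Theorem 3

There are at most $2T+2$ races, so Lemma 2(1) gives the bound on evaluations.

By Lemma 3, we may replace the law of the final circuit by that of $C_T$, at a cost of $O(1/T)$ in probability. By Lemma 5, its size exceeds $\lceil2D\ln T\rceil=\lceil16\,n\ln n\ln T\rceil$ with probability at most $1/T$, and
$$\mathrm E\big((n+1)\Phi_T\big)\le\frac{8n^4\ln n}T.$$
By Markov's inequality, $(n+1)\Phi_T>\varepsilon$ has probability at most $8n^4\ln n/(\varepsilon T)$. By Lemma 6, the final permutation differs from $\omega_C$ with probability $O(\tau n^4\log n/T)$. Outside these events, the first claim of Lemma 6 bounds the error by $\varepsilon$. ∎

### Proof of Theorem 4

Apply Theorem 3 with $T=n^8$ and $\varepsilon=n^{-7/2}$ to each of the $\lambda=O(\log n)$ pairs. The expected number of evaluations is $O(n^{12}\log^2n)$. With probability $1-O(\log^2n/\sqrt n)$, every $x_i$ has size $O(n\log^2n)$ and error at most $\varepsilon$. This gives the size bound.

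It remains to supply the random permutations required by Theorem 1. Fix a permutation $\rho$ and transform the state of a pair by
$$(C,\omega,y)\mapsto(\rho^{-1}C\rho,\ \omega\rho,\ \rho^{-1}y).$$
Here $\rho^{-1}C\rho$ is $C$ with its wires renamed. This transformation preserves every payoff and the law of every mutation. It also preserves the initial distribution, since $\omega$ is uniform and $y=0^n$. It changes the map computed by the design from $x$ to $x\rho$. Hence $x_i$ and $x_i\rho$ have the same law as maps.

The pairs are independent. So the map computed by the returned design has the law of $x_\lambda\rho_\lambda\cdots x_1\rho_1$, where the $\rho_i$ are uniform and independent of each other and of the $x_i$. Condition on designs $x_i$ that all have error at most $\varepsilon$. By Theorem 1, this map fails to be a sorting network with probability at most
$$n^{-10}+2n^3\lambda\varepsilon=O(\log n/\sqrt n).$$
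Adding the failure probabilities completes the proof. ∎
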